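\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{pf}{\par\noindent\textit{Proof:} }{\hfill$\square$\par\medskip}
\newcommand{\eps}{\varepsilon}

\title{The Tradeoff between Subsidy and Speed of Convergence\\
in Efficient Oligopolistic Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much subsidy a market needs if strategic firms, each bidding one number, are to find the efficient supply of an inelastic demand through best responses. For every $\eps\in(0,1]$ we design a mechanism whose Nash equilibria give exactly the competitive dispatches and prices, leave no firm with a loss, and need a subsidy of at most a fraction $\eps$ of market revenue. When firms best respond in a fixed cyclic order, their bids converge to an equilibrium from every start, for any number of firms and all continuously differentiable, convex, strictly increasing costs. For a fixed market with smooth, strongly convex costs and all firms active, the price reaches any fixed accuracy in $O(1/\eps)$ moves. This order is optimal. After a cost increase that keeps all firms active, every continuous, monotone scalar-bid mechanism with quasi-concave profits and the same equilibrium guarantees needs $\Omega(1/\eps)$ best responses, in whatever order they are made.
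\end{abstract}

\section{Introduction}

Markets such as those for electricity ask firms for simple bids and rely on competition to find the dispatch and the price. With few firms, strategic bidding distorts both. The resulting loss is bounded for supply functions with one parameter in \cite{JT11,LCD15}, and is made arbitrarily small under a uniform price in a buyers' market in \cite{CFS26}. Payments of Vickrey--Clarke--Groves (VCG) type remove it altogether while keeping the bids scalar \cite{MB06,YH07,JT09}.

Lin, Wang and You \cite{LWY21} recover efficiency in linear supply function bidding by a subsidy or tax, and raise two issues. The first is that balancing subsidies with taxes can make firms unprofitable, so that outside money may be needed. The second is that their equilibrium is to be reached by sequential best responses, whose convergence they leave unproved. We show that these issues are linked. In the markets we consider, the subsidy limits how far one bid can move the price, and hence how fast an equilibrium can be found.

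Earlier work treats the two issues mostly in isolation. Smooth Nash implementation of exactly competitive outcomes needs more than one number per agent \cite{RR88}, and rebates that reduce the budget imbalance of scalar bidding are studied in \cite{TVBS16}. Closest to our question, Yang and Hajek \cite{YH06} give efficient scalar mechanisms for buyers whose payments are arbitrarily near the competitive ones, and prove global stability under a gradual adjustment of bids. Convergence of continuous best response dynamics in such a mechanism is shown in \cite{CBR26}. Full best responses can overshoot, and Section~5 shows that they can make the equilibrium of \cite{LWY21} unstable. Contractive mechanisms do accommodate full best responses, but use larger messages and known bounds on curvature \cite{HM12,SA20}. We know of no earlier efficient scalar mechanism in which full best responses converge for any number of firms without such bounds, and of no lower bound relating subsidy to convergence time across mechanisms.

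The paper makes three contributions.

\noindent\emph{1}. We design a mechanism with scalar bids and always feasible dispatch whose equilibria are efficient, leave no firm with a loss, and have subsidy rate at most $\eps$. The cyclic best response algorithm used in \cite{LWY21} converges in it from every start, for all the costs admitted in that paper (Theorems~\ref{th:ne} and~\ref{th:conv}).

\noindent\emph{2}. We bound the speed of convergence, and prove a lower bound for all \emph{regular} scalar mechanisms, meaning continuous and monotone ones with quasi-concave profits. For a fixed market with smooth, strongly convex costs, the optimal number of moves needed to find the price after a cost increase that keeps all firms active is $\Theta(1/\eps)$ (Corollary~\ref{cor:opt}).

\noindent\emph{3}. We show that some control over the order of moves is necessary. With three or more firms, every nondegenerate interior equilibrium of a differentiable, regular, efficient mechanism is unstable for some costs and some periodic order (Proposition~\ref{pr:order}).

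Several ingredients have precedents. Paying a firm the area under its residual demand is the idea behind \cite{MB06,YH07,JT09,LWY21}. Using the sum of the messages together with differences between neighbors goes back to Walker's public good mechanism \cite{W81}. For two firms our dynamics is Peaceman--Rachford splitting \cite{LM79}, and for more firms it resembles the resolvent splittings of \cite{R20,MT23}. Those algorithms may average their iterates and pass through infeasible points, whereas each of our steps must be one firm's own optimum and must give a feasible dispatch. Finally, the auction algorithm \cite{B88} has a similar tradeoff between its bid increment and its running time.

Section~2 sets up the model and Section~3 presents the mechanism. Section~4 proves convergence and the bounds on speed. Section~5 gives two examples, and Section~6 lists what remains open.

\section{Preliminaries}

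\subsection{System Model}

There are $n\ge2$ firms and an inelastic demand $d>0$. A \emph{dispatch} is a vector $q\ge0$ with $\sum_iq_i=d$. As in \cite{LWY21}, every cost function $C_i:[0,d]\to\mathbb R$ is continuously differentiable, convex and strictly increasing, with $C_i(0)=0$. We call the costs \emph{smooth and strongly convex} if they are also twice continuously differentiable with $C_i''>0$ on $[0,d]$. A firm is \emph{active} if $q_i>0$. The market does not know the costs.

In a \emph{scalar mechanism}, firm $i$ chooses a bid $b_i$ from a real interval. The profile $B=(b_i,B_{-i})$ determines a dispatch $q(B)$, a price $p(B)>0$ and transfers $\Delta\pi_i(B)$. The net profit of firm $i$ is
\[
p(B)q_i(B)+\Delta\pi_i(B)-C_i(q_i(B)).
\]

\begin{definition}\label{def:reg}
A scalar mechanism is regular if
\begin{enumerate}
\item $q$, $p$ and the transfers are continuous in $B$;
\item raising $b_i$ never lowers $q_j$ for $j\ne i$, and so never raises $q_i$;
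\item for every linear cost $C_i(q)=cq$ with $c>0$, the net profit of firm $i$ is quasi-concave in $b_i$.
\end{enumerate}
\end{definition}

Thus a higher bid expresses less willingness to supply. The mechanism of \cite{LWY21} is regular on positive bids once their direction is reversed.

\subsection{Competitive Equilibrium}

Let $S_i(p):=\arg\max_{0\le q\le d}\{pq-C_i(q)\}$ be the competitive supply of firm $i$. It is monotone:
\begin{equation}\label{eq:mono}
(q-q')(p-p')\ge0\qquad\text{for } q\in S_i(p),\ q'\in S_i(p').
\end{equation}

\begin{definition}
A competitive equilibrium is a dispatch $q^*$ and a price $p^*>0$ with $q_i^*\in S_i(p^*)$ for all $i$.
\end{definition}

The competitive dispatches are exactly the minimizers of the social cost $\sum_iC_i(q_i)$. By the KKT conditions, there is a competitive equilibrium with
\begin{equation}\label{eq:kkt}
C_i'(q_i^*)\ge p^*\quad\text{for all } i,\qquad\text{with equality if } q_i^*>0 .
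\end{equation}

\subsection{Nash Equilibrium}

A Nash equilibrium is a profile at which each bid maximizes its firm's net profit, given the other bids.

\begin{definition}\label{def:eff}
A scalar mechanism is efficient if, for every cost profile, a Nash equilibrium exists and $(q(B),p(B))$ is a competitive equilibrium at every Nash equilibrium $B$. It has subsidy rate $\eps$ if, at all these equilibria, every net profit is nonnegative and
$\sum_i\Delta\pi_i(B)\le\eps\,p(B)\,d$.
\end{definition}

The source of the subsidy plays no role below. A market that must be self-sufficient can collect it from consumers as a surcharge of at most $\eps p$ per unit.

For comparison, \cite{LWY21} uses $q_i=b_ip$ and $\Delta\pi_i=(q_i^2-\phi d^2)/(2\sum_{j\ne i}b_j)$ with a constant $\phi$. Under identical linear costs, equilibrium net profit equals $\Delta\pi_i$ and $q_i$ can be arbitrarily small. Profitability for all costs therefore forces $\phi\le0$. The subsidy, as a fraction of $pd$, is then at least
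\begin{equation}\label{eq:old}
\sum_i\frac{q_i^2}{2d(d-q_i)},
\end{equation}
which is unbounded as one firm becomes dominant.

\section{Efficient Nash Equilibrium}

\subsection{Ring Mechanism}

Fix $\eps\in(0,1]$. Firm $i$ bids any $b_i\in\mathbb R$. Extend the bids to all integer indices by $b_{j+n}=b_j+1$, and read firm labels modulo $n$. The \emph{state} of the market is
\begin{equation}
x_j:=\min_{k\ge j}b_k .
\end{equation}
It is \emph{sorted}, by which we mean $x_j\le x_{j+1}$ and $x_{j+n}=x_j+1$ for all $j$. The market sets
\begin{equation}\label{eq:clear}
q_i=d\,(x_{i+1}-x_i),\qquad p=\exp\Big(\eps\sum_{j=1}^nx_j\Big).
\end{equation}
These formulas are a bijection between sorted sequences and pairs of a dispatch and a positive price.

One may picture demand spread over a circle of length one. Each firm serves the arc from its own marker to the next firm's marker. By lowering its bid, a firm takes demand from its predecessor and lowers the price. If it passes other markers, it pushes them along.

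Let $m_i:=\min_{i<k<i+n}b_k$, which depends only on $B_{-i}$, and let $\hat b_i$ be the point of $[m_i-1,m_i]$ nearest to $b_i$. Since $x_i=\min\{b_i,m_i\}$ and $x_{i+1}=\min\{m_i,b_i+1\}$, we have
\begin{equation}\label{eq:q}
q_i=d\,(m_i-\hat b_i)=d\min\{1,(m_i-b_i)^+\}.
\end{equation}
Write $P_i(u):=p(u,B_{-i})$. This function is continuous, and strictly increasing for $u\le m_i$. With any constant $\tau>0$, the transfer is
\begin{equation}\label{eq:transfer}
\Delta\pi_i=d\int_{\hat b_i}^{m_i}\big(P_i(u)-P_i(\hat b_i)\big)\,\mathrm du-\tau\,(b_i-m_i)^+ .
\end{equation}
The first term cancels the gain from withholding supply. The second breaks ties, so that a firm that wants to supply nothing bids exactly $m_i$.

\subsection{How Much Subsidy?}

\begin{lemma}\label{le:br}
For every $B_{-i}$, the net profit of firm $i$ is quasi-concave in $b_i$ and has a unique maximizer. It is the unique $b_i\in[m_i-1,m_i]$ with $q_i(B)\in S_i(p(B))$.
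\end{lemma}

\begin{pf}
On $[m_i-1,m_i]$ the net profit is $d\int_{b_i}^{m_i}P_i(u)\,\mathrm du-C_i(d(m_i-b_i))$. Its derivative $d\,(C_i'(q_i)-P_i(b_i))$ is strictly decreasing in $b_i$. The optimality conditions on this interval, including those at the endpoints, say that $q_i\in S_i(p)$. To the left of the interval the net profit is $dP_i(b_i)$ plus a constant, which is strictly increasing. To the right it is $-\tau(b_i-m_i)$, which is strictly decreasing.
\end{pf}

\begin{theorem}\label{th:ne}
The ring mechanism is regular and efficient, and has subsidy rate $\eps$. Its Nash equilibria correspond one to one to the competitive equilibria, and at each of them
\begin{equation}\label{eq:subsidy}
\Delta\pi_i=\frac{pd}{\eps}\Big(e^{\eps q_i/d}-1-\frac{\eps q_i}{d}\Big)\in\Big[0,\ \frac{\eps\,p\,q_i^2}{d}\Big].
\end{equation}
\end{theorem}

\begin{pf}
Regularity follows from \eqref{eq:q}, \eqref{eq:transfer} and Lemma~\ref{le:br}. At a Nash equilibrium $b_i\le m_i\le b_{i+1}$ for all $i$, so $B$ is sorted and equals $x$. Conversely, a sorted profile has $m_i=b_{i+1}$ and $b_i\in[m_i-1,m_i]$. By Lemma~\ref{le:br}, the Nash equilibria are therefore the sorted profiles that \eqref{eq:clear} maps to competitive equilibria.

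A sorted profile stays sorted when $b_i$ is raised to $u\le m_i$, so $P_i(u)=pe^{\eps(u-b_i)}$ for such $u$. Integration gives the formula in \eqref{eq:subsidy}, and the bounds follow from $0\le e^z-1-z\le z^2$ on $[0,1]$. The subsidies thus sum to at most $\eps pd$. Net profits are nonnegative because $q_i\in S_i(p)$ implies $pq_i\ge C_i(q_i)$.
\end{pf}

\section{Implementation and Evaluation}

\subsection{Best Response Bidding Algorithm}

We use the sequential algorithm of \cite{LWY21}. The initial bids $B(0)$ are arbitrary. At move $t=1,2,\dots$, firm $t$ (modulo $n$) replaces its bid by its best response, and the other bids stay as they are. An argument $(t)$ denotes a value after move $t$.

\begin{theorem}\label{th:conv}
For every $n\ge2$, every $\eps\in(0,1]$, all continuously differentiable, convex, strictly increasing costs and every $B(0)$, the bids $B(t)$ in the ring mechanism converge to a Nash equilibrium. In particular, dispatch and price converge to a competitive equilibrium.
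\end{theorem}

We first describe a move in terms of the state.

\begin{lemma}\label{le:move}
At every move after the first, and also at the first if $B(0)$ is sorted, the mover $i$ changes the state $x$ to $x'=T_i(x)$, where
\begin{equation}\label{eq:move}
x_i'=u,\qquad x_j'=\min\{x_j,u\}\quad(i-n<j<i),
\end{equation}
and $u$ is the unique point of $[x_{i+1}-1,x_{i+1}]$ for which $q_i'\in S_i(p')$. The map $T_i$ is continuous and leaves $x_{i+1}$ unchanged.
\end{lemma}

\begin{pf}
In both situations $b_{i-1}\le m_{i-1}$, so $b_{i-1}\le b_k$ for all $k\ge i$. For $i-n<j<i$ it follows that $x_j=\min_{j\le k<i}b_k$, and that replacing $b_i$ by $u$ turns $x_j$ into $\min\{x_j,u\}$. Taking $j=i-n+1$ shows that $m_i=x_{i+1}$, and that this coordinate does not change when $u\ge m_i-1$. Now apply Lemma~\ref{le:br}. Continuity holds because $u$ is unique and locally bounded, and $S_i$ has a closed graph.
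\end{pf}

By \eqref{eq:move}, the price moves strictly in the direction of $u-x_i$, and the whole state is unchanged if $u=x_i$.

Fix a competitive equilibrium $(q^*,p^*)$ with state $x^*$, and set
\[
\xi_j:=x_j-x_j^*,\qquad \Xi:=\sum_{j=1}^n\xi_j=\frac1\eps\ln\frac p{p^*}.
\]
The sequence $\xi$ has period $n$, and $\xi_{j+1}-\xi_j=(q_j-q_j^*)/d$. When firm $i$ is next to move, define
\begin{equation}
h:=\xi_i-\Xi=-\sum_{j\ne i}\xi_j,\qquad V:=-\min\Big\{h,\ \min_{j\ne i}\xi_j\Big\}.
\end{equation}
The $n$ numbers in this minimum sum to zero, so they all lie in $[-V,(n-1)V]$. The key to convergence is that a best response averages two of them.

\begin{lemma}\label{le:avg}
For a move \eqref{eq:move}, let $D:=\sum_{j\ne i}(\xi_j-\xi_j')\ge0$ and $\alpha:=(q_i'-q_i^*)/d$. Then
\begin{equation}\label{eq:id}
h+D=\xi_i'-\Xi',\qquad h'=h+D+\alpha .
\end{equation}
Let $w:=\alpha/(\alpha+\Xi')$, or any number in $[0,1]$ if $\alpha=\Xi'=0$. Then $w\in[0,1]$ and
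\begin{equation}\label{eq:avg}
\xi_i'=(1-w)\,\xi_{i+1}+w\,(h+D),\qquad h'=w\,\xi_{i+1}+(1-w)(h+D).
\end{equation}
If a coordinate $j\ne i$ changes, then $\xi_j'\ge\xi_i'$ and $\xi_i'<\xi_i$. Consequently $V'\le V$, and $|\xi_j'|\le nV$ for all $j$.
\end{lemma}

\begin{pf}
We have $h+D=-\sum_{j\ne i}\xi_j'$, $h'=\xi_{i+1}-\Xi'$ and $\alpha=\xi_{i+1}-\xi_i'$, which give \eqref{eq:id}. By \eqref{eq:mono}, $\alpha\Xi'\ge0$, so $w\in[0,1]$. Since $\xi_{i+1}-(h+D)=\alpha+\Xi'$, we obtain \eqref{eq:avg}. If $x_j$ changes, with $i-n<j<i$, then $u<x_j\le x_i$ and $\xi_j'=u-x_j^*\ge u-x_i^*=\xi_i'$. Both $\xi_{i+1}$ and $h+D$ are at least $-V$, so the same is true of $h'$ and of every $\xi_j'$. The last bound follows from $V'\le V$ and $\xi_{i+1}'=\xi_{i+1}$.
\end{pf}

The function $V$ need not decrease strictly, because an inactive firm can have $w=0$ and a firm with constant marginal cost can have $w=1$. We exclude persistent oscillations by a minimum principle.

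\medskip\noindent\textit{Proof of Theorem~\ref{th:conv}:}
Take a reference equilibrium satisfying \eqref{eq:kkt}. From move 1 on, the pairs (state, next mover) form an orbit of the continuous map $\Phi(x,i)=(T_i(x),i+1\bmod n)$. This orbit is bounded by Lemma~\ref{le:avg}. Its set of limit points therefore contains a minimal nonempty compact set $\Omega$ with $\Phi(\Omega)\subseteq\Omega$.

It suffices to show that the state is constant on $\Omega$. That state is then fixed by every $T_i$, so it is an equilibrium. With it as the reference, $V(t)$ is nonincreasing and tends to zero along a subsequence. Hence $x(t)$ converges to it. So do the bids, since each bid equals its firm's coordinate of the state just after that firm's latest move.

Call an index $j$ \emph{varying} if $\xi_j$ is not constant on $\Omega$, and suppose that one exists. Let $\ell$ be the least value taken on $\Omega$ by any varying coordinate. Minimality gives $\Phi(\Omega)=\Omega$, so a point at which $\ell$ is attained lies on a two-sided orbit in $\Omega$. In the rest of the proof, time refers to this orbit and is numbered so that firm $k$ moves at time $k$. The limit points of the orbit as $k\to-\infty$ form a nonempty compact invariant set, which must be all of $\Omega$.

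The coordinate that attains $\ell$ was therefore larger at some earlier time, and some move $t$ lowers it to $\ell$. By Lemma~\ref{le:avg}, the mover's own coordinate also falls, to a value at most $\ell$. That coordinate is then varying, so
\begin{equation}\label{eq:drop}
\xi_t(t-1)>\xi_t(t)=\ell,\qquad q_t(t)>q_t(t-1),\qquad \Xi(t-1)>\Xi(t).
\end{equation}

\emph{Case (a): $\Xi(t)<0$.} Since $q_t(t)>0$, we have $C_t'(q_t(t))\le p(t)<p^*\le C_t'(q_t^*)$. Hence $q_t(t)<q_t^*$, that is, $\xi_{t+1}(t)<\ell$. So $t+1$ is not varying, and move $t+1$ leaves the state unchanged. That firm is then at its best response at a price below $p^*$, and \eqref{eq:mono} gives $\xi_{t+2}(t)\le\xi_{t+1}(t)<\ell$. Continuing around the ring yields $\xi_{t+n}(t)<\ell$, contrary to \eqref{eq:drop}.

\emph{Case (b): $\Xi(t)\ge0$.} Then $\Xi(t-1)>0$. Any move $k$ with $\Xi(k)>0$ has $\alpha(k)\ge0$, so $h(k)\ge h(k-1)$ by \eqref{eq:id}. Call such a move \emph{quiet} if equality holds, that is, if $D(k)=\alpha(k)=0$. A quiet mover chooses $q_k^*$ at a price above $p^*$, so $q_k^*\in\{0,d\}$. If $q_k^*=d$, the dispatch after the move is $q^*$, and further quiet moves leave the state unchanged.

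Suppose that $\Xi(k)>0$ for all $k<t$. Then $h(k)$ is nondecreasing for $k<t$. It is in fact constant there, because the backward orbit accumulates at its point at time $t-1$. All moves before $t$ are thus quiet. Some firm then has $q_k^*=d$, and the state is unchanged for a full round, hence forever. This contradicts \eqref{eq:drop}.

So there is a last time $s\le t-2$ with $\Xi(s)\le0$. Move $s+1$ raises the price. Hence $s+1$ is varying and $\xi_{s+1}(s+1)>\xi_{s+1}(s)\ge\ell$. By \eqref{eq:id},
\[
\ell\le\xi_{s+1}(s)\le h(s)\le h(t-1)\le h(t-1)+D(t)=\ell-\Xi(t)\le\ell .
\]
Equality holds throughout. Thus $\xi_{s+1}(s)=\ell$, the moves $s+1,\dots,t-1$ are quiet, and $D(t)=\Xi(t)=0$. In particular, each of the moves $s+1,\dots,t$ changes only its mover's coordinate. Two possibilities remain.

First, suppose $q_k^*=0$ for $k=s+1,\dots,t-1$. There are then fewer than $n$ such moves, and $x_{s+1}^*=x_t^*$. As the state is sorted,
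\[
\ell<\xi_{s+1}(s+1)=\xi_{s+1}(t)\le\xi_t(t)=\ell,
\]
which is impossible.

Second, suppose that one of these movers has $q_k^*=d$. Then $q(t-1)=q^*$. Move $t$ takes supply from firm $t-1$ alone, so $q_{t-1}^*=d$ and all other firms are inactive in $q^*$. Firm $t$ supplies a positive amount at $p(t)=p^*$, and hence at every higher price. It can therefore make no quiet move, which implies $t-n\le s$. Now $x_{t-n}^*=x_{s+1}^*$, and
\[
\xi_t(t-1)=\xi_{t-n}(s)\le\xi_{s+1}(s)=\ell,
\]
again contrary to \eqref{eq:drop}. No index is varying, and the theorem follows. \hfill$\square$

\subsection{Speed of Convergence}

The first bound below needs no information on curvature. It measures how soon the price comes near the range in which competitive supply matches demand up to a fraction $\theta$.

\begin{theorem}\label{th:rate}
Run the algorithm in the ring mechanism. Let $(q^*,p^*)$ be a competitive equilibrium, and let $|\ln(p(1)/p^*)|\le\rho$.
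\begin{enumerate}
\item[(a)] Let $0<\theta<1$. Suppose that some selection of competitive supplies totals at most $(1-\theta)d$ at price $\underline p$, and some selection totals at least $(1+\theta)d$ at price $\overline p$. Then
\[
e^{-2n\eps}\,\underline p\le p(t)\le e^{2n\eps}\,\overline p\qquad\text{for all } t\ge1+n\Big\lceil\frac{\rho}{\eps\theta}\Big\rceil .
\]
\item[(b)] Suppose that the costs are smooth and strongly convex and that all firms are active in $q^*$. There are $K,\eps_0>0$, depending only on the costs, $d$ and $\rho$, such that for $\eps\le\eps_0$ and $t\ge2$,
\[
\Big|\ln\frac{p(t)}{p^*}\Big|\le Ke^{-\eps t/K},\qquad \max_i|q_i(t)-q_i^*|\le\frac K\eps\,e^{-\eps t/K}.
\]
\end{enumerate}
\end{theorem}

\begin{pf}
We use repeatedly that the difference of two sorted sequences has all its entries within one of each other.

(a) Let $1\le s<t$. We claim that
\begin{equation}\label{eq:drift}
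\pm\big(\Xi(t)-\Xi(s)\big)\ge\theta\lfloor(t-s)/n\rfloor-2n,
\end{equation}
with the plus sign if $p(k)<\underline p$ for all $s<k\le t$, and with the minus sign if $p(k)>\overline p$ for all such $k$.

In the first case, let $y_j$ be the selected supplies at $\underline p$, so that $q_k(k)\le y_k$. Choose a sorted $\tilde x$ with $\tilde x_{j+1}-\tilde x_j\ge y_j/d+\theta/n$. Put $\zeta:=x-\tilde x$ and $\mu(k):=\min_{j\ne k+1}\zeta_j(k)$. Move $k$ gives
\[
\zeta_k(k)\ge\zeta_{k+1}(k-1)+\theta/n\ge\mu(k-1)+\theta/n,
\]
and any other coordinate that changes stays at least $\zeta_k(k)$. So $\mu$ never falls, and it gains at least $\theta/n$ in every $n-1$ moves. Since $|\sum_j\zeta_j-n\mu|\le n$, the claim follows.

In the second case, \eqref{eq:id} shows that $h$ gains at least $\theta$ in each full round and loses at most one in a partial round. Also $|\Xi+\frac n{n-1}h|\le1$. Hence $\Xi(s)-\Xi(t)\ge\theta\lfloor(t-s)/n\rfloor-4$, which implies the claim.

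Now let $t$ be as in the statement, with $p(t)<\underline p$. If the price was at least $\underline p$ at some time in $[1,t]$, apply \eqref{eq:drift} from the last such time. Otherwise apply it from $s=1$ and use $\underline p\le p^*$. Either way $p(t)\ge e^{-2n\eps}\underline p$. The upper bound follows in the same way.

(b) We have $\eps V(1)\le\rho+1$, so Lemma~\ref{le:avg} keeps $|\ln(p(t)/p^*)|$ at most $n^2(\rho+1)$. On this range the quotients $(S_i(p)-q_i^*)/(d\ln(p/p^*))$ extend to positive continuous functions, so they lie in some interval $[\sigma_-,\sigma_+]\subset(0,\infty)$. Put $w_-:=\eps\sigma_-/2$ and $w_+:=\eps\sigma_+$, and let $\eps$ be so small that $nw_+\le1/2$. Then we may take $w\in[w_-,w_+]$ in \eqref{eq:avg}.

Fix $s\ge1$ and put $v:=V(s)$. For $k\ge s$, the numbers $G(k):=h(k)+v$ and $g_j(k):=\xi_j(k)+v$, $j\ne k+1$, are nonnegative and sum to $nv$. By \eqref{eq:avg}, for $k>s$,
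\[
G(k)\ge(1-w_+)G(k-1)+w_-\big(D(k)+g_{k+1}(k-1)\big).
\]
Consider a block of $n-1$ moves following a time $r\ge s$. Each index $j\ne r+1$ occurs once as $k+1$, and any decrease of $g_j$ before then is counted in the terms $D$. The sum of $D(k)+g_{k+1}(k-1)$ over the block is therefore at least $nv-G(r)$. Hence
\[
G(r+n-1)\ge(1-w_+)^{n-1}\big[G(r)+w_-(nv-G(r))\big]\ge(1-nw_+)G(r)+\tfrac12nw_-v .
\]
Let $N:=\lceil1/w_-\rceil$. Iterating over $N$ blocks shows that $G(k)\ge\gamma:=w_-v/(4w_+)$ for all $k\ge s+(n-1)N$.

At all later moves, \eqref{eq:avg} gives $\gamma-g_k(k)\le(1-w_-)(\gamma-g_{k+1}(k-1))^+$, and any other coordinate that changes stays at least $g_k(k)$. So $\max_{j\ne k+1}(\gamma-g_j(k))^+$ shrinks by the factor $1-w_-$ in each block. After $N$ more blocks it is at most $\gamma/2$. We conclude that
\[
V\big(s+2(n-1)N\big)\le\Big(1-\frac{\sigma_-}{16\sigma_+}\Big)V(s).
\]
Since $N=O(1/\eps)$ and $|\xi_j(t)|\le nV(t-1)$, both bounds follow.
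\end{pf}

\subsection{Can Another Mechanism Be Faster?}

Consider any regular efficient mechanism that rests at an equilibrium when costs rise. The next theorem allows the firms to move in any order.

\begin{theorem}\label{th:lower}
Let a regular efficient mechanism have subsidy rate $\eps\ge0$, and let $B(0)$ be a Nash equilibrium for some old costs, with price $p_0$. Let the new costs be strictly convex. Suppose that for some $a,\rho,\sigma>0$ their competitive supplies satisfy $ad\le S_j(p_0)\le q_j(B(0))$ for all $j$, and that $\sum_jS_j(p)/d$ is $\sigma$-Lipschitz in $\ln p$ for $|\ln(p/p_0)|\le\rho$. Then any sequence of best responses, made one firm at a time from $B(0)$, needs at least
\begin{equation}\label{eq:lower}
\frac a{2\eps}\min\Big\{\rho,\ \frac a{4\sigma}\Big\}
\end{equation}
moves to reach a price with $|\ln(p/p_0)|\ge\rho$. If $\eps=0$, it never reaches one.
\end{theorem}

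The subsidy rate restricts only equilibria. To use it, we show that the profiles on the path are equilibria for other costs. Say that a bid is \emph{optimal at slope $c$} if it is a best response under the cost $cq$. Let $U$ be the set of profiles at which all firms are active. Let $E\subseteq U$ consist of those $B$ at which every bid is optimal at slope $p(B)$.

\begin{lemma}\label{le:E}
In a regular efficient mechanism:
\begin{enumerate}
\item[(a)] a best response under $C_i$ that yields $q_i$ is optimal at slope $C_i'(q_i)$, so every Nash equilibrium in $U$ lies in $E$;
\item[(b)] $E$ is both open and closed in $U$.
\end{enumerate}
\end{lemma}

\begin{pf}
(a) Let the best response yield supply $q$ and total payment $R$, and put $c:=C_i'(q)$. Suppose that another bid yields $(\hat q,\hat R)$ with $\hat R-R>c(\hat q-q)$. Then $\hat q\ne q$. The inequality persists for some $c'>0$ with $(c'-c)(\hat q-q)>0$; note that $c>0$ if $\hat q<q$. By quasi-concavity, every bid between the two yields $(\tilde q,\tilde R)$ with $\tilde R-R\ge c'(\tilde q-q)$. By continuity we may choose $\tilde q$ so close to $q$, on the side of $\hat q$, that $c'(\tilde q-q)>C_i(\tilde q)-C_i(q)$. This contradicts optimality. At a Nash equilibrium in $U$, efficiency gives $C_i'(q_i)=p$ for all $i$.

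(b) Closedness follows from continuity. For openness, let $B\in E$ have price $p$, and fix $j$. The bid $b_j$ is optimal at no positive slope other than $p$. Otherwise $B$ would be a Nash equilibrium for linear costs under which $0<q_j<d$ is not a competitive supply. So some bid is strictly better at slope $p/2$. As it is no better at slope $p$, it yields more supply and is a lower bid. Likewise some higher bid is strictly better at slope $2p$. Both facts persist at all profiles $B'$ near $B$.

At such a profile, consider the positive slopes at which some lower bid is strictly better than $b_j'$, and those at which some higher bid is. These two sets are open and nonempty, and they are disjoint by quasi-concavity. They cannot cover $(0,\infty)$, so $b_j'$ is optimal at some slope $c_j>0$. This holds for all $j$, so $B'$ is a Nash equilibrium for linear costs. Efficiency and $B'\in U$ force $c_j=p(B')$ for all $j$.
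\end{pf}

\noindent\textit{Proof of Theorem~\ref{th:lower}:}
At $B\in E$, the net profit of firm $j$ under the cost $p(B)q$ is $\Delta\pi_j(B)$. Definition~\ref{def:eff} thus gives $0\le\Delta\pi_j(B)\le\eps p(B)d$ for all $j$. If $B,B'\in E$ differ only in the bid of firm $i$, optimality at $B$ gives
\[
(p'-p)\,q_i'\le\Delta\pi_i(B)-\Delta\pi_i(B')\le\eps pd .
\]
The same holds with $B$ and $B'$ exchanged, so
\begin{equation}\label{eq:step}
\Big|\ln\frac{p'}p\Big|\le\frac{\eps d}{\min\{q_i,q_i'\}} .
\end{equation}

To keep the path inside $E$, define, using the new costs,
\[
M(q,p):=\min_jS_j(p)-\sum_j\big(S_j(p)-q_j\big)^+\ \le\ \min_jq_j .
\]
Initially $M\ge ad$, and $B(0)\in E$ by Lemma~\ref{le:E}(a). Suppose that firm $i$ best responds at $B\in E$, producing $B'$. Its old bid is optimal at slope $p$ and its new bid at slope $C_i'(q_i')$. Adding the two optimality inequalities gives $(C_i'(q_i')-p)(q_i'-q_i)\le0$. Hence $q_i'$ lies between $q_i$ and $S_i(p)$.

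It follows that $M(\cdot,p)$ is at least $M(q,p)$ along the segment from $B$ to $B'$. Indeed, if firm $i$ sheds supply, its own term in the sum stays zero and no other firm loses supply. If it gains supply, its own term falls by the amount gained, and the other terms rise by at most that amount in total. If its supply is unchanged, so is the dispatch. Therefore, when $M(q,p)\ge ad/2$, the segment lies in $U$ and Lemma~\ref{le:E}(b) gives $B'\in E$. By \eqref{eq:step}, the move then changes $\ln p$ by at most $2\eps/a$. If both prices are in the Lipschitz range, replacing $p$ by $p'$ lowers $M$ by at most $4\sigma d\eps/a$.

Let $T$ be the first time with $|\ln(p/p_0)|\ge\rho$, and suppose that $T$ is smaller than \eqref{eq:lower}. By induction, for all $t<T$ we have $B(t)\in E$ and $M\ge ad-4\sigma d\eps t/a\ge ad/2$. So $|\ln(p(T)/p_0)|\le2\eps T/a<\rho$, a contradiction. For $\eps=0$ the same argument excludes every finite $T$. \hfill$\square$

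\begin{corollary}\label{cor:opt}
Fix old and new costs that are smooth and strongly convex. Let $(q^0,p_0)$ be the old competitive equilibrium. Suppose that the new supplies satisfy $0<S_j(p_0)\le q_j^0$ for all $j$, and that the new competitive price is $p^*>p_0$. Fix $0<\delta<\ln(p^*/p_0)$. Starting from an old Nash equilibrium, count the best responses needed to reach $|\ln(p/p^*)|\le\delta$. The minimum of this count, over all regular efficient mechanisms with subsidy rate $\eps$ and all orders of moves, is $\Theta(1/\eps)$ as $\eps\to0$. The ring mechanism with the cyclic order attains this order.
\end{corollary}

\begin{pf}
The supplies are Lipschitz in $\ln p$, so Theorem~\ref{th:lower} applies with $\rho=\ln(p^*/p_0)-\delta$. In the ring mechanism the initial profile is sorted, so $|\ln(p(1)/p_0)|\le n\eps$ by \eqref{eq:move}. All firms are active at $p^*$, and Theorem~\ref{th:rate}(b) gives the upper bound.
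\end{pf}

The hypotheses hold, for example, when all firms are active and their costs are multiplied by a common factor slightly above one. The lower bound allows the mechanism to be tailored to the two cost profiles, while the ring mechanism uses neither.

\subsection{Does the Order Matter?}

The ring mechanism relies on firms moving in the order of their labels, which the market can enforce. Under mild differentiability conditions, no mechanism is stable for all orders.

\begin{proposition}\label{pr:order}
Let $n\ge3$, and let $B^*\in U$ be a Nash equilibrium of a regular efficient mechanism. Suppose that $q$ and $p$ are continuously differentiable near $B^*$, and that at $B^*$ the matrix $J=(\partial q_j/\partial b_k)$ is irreducible and $\nabla p\ne0$. Then there are smooth and strongly convex costs, and a periodic order containing every firm, for which $B^*$ is a Nash equilibrium that is unstable under best responses.
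\end{proposition}

\begin{pf}
The matrix $J$ has nonnegative off-diagonal entries and zero column sums. By irreducibility, $J_{jj}<0$, there is $v>0$ with $Jv=0$, and every proper principal submatrix of $-J$ is a nonsingular M-matrix, for which Gauss--Seidel iteration converges \cite{BP94}.

By Lemma~\ref{le:E}, a neighborhood of $B^*$ lies in $E$. Comparing two profiles in it that differ only in $b_j$ gives $(p'-p)(q_j'-q_j)\le0$, so $\partial_jp\ge0$. Scale $v$ so that $\nabla p\cdot v=1$, and choose $i$ with $v_i\partial_ip\le1/3$.

Take costs with $C_j'=p(B^*)$ and $C_j''=c_j>0$ at $q_j(B^*)$. Near $B^*$, a bid with $C_j'(q_j(B))=p(B)$ is a best response. It is the only one, by strict convexity and $J_{jj}<0$. Since $c_jJ_{jj}-\partial_jp<0$, this equation defines a continuously differentiable response. Fix $c_i$ so small that $\beta:=v_i(\partial_ip-c_iJ_{ii})<1/2$.

In each period, let the other firms take $k$ rounds and then let firm $i$ move once. Let $c_j\to\infty$ for $j\ne i$, and then $k\to\infty$. In this limit, the linearized responses of the other firms turn any perturbation with $i$th entry $zv_i$ into $zv$. Firm $i$ then changes its entry to $(1-1/\beta)zv_i$. The limiting linear map thus has the eigenvalue $1-1/\beta<-1$. An eigenvalue outside the unit circle persists for large finite $k$ and $c_j$, so $B^*$ is unstable.
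\end{pf}

\section{Case Studies}

\subsection{Size of the Subsidy}

The three-firm example of \cite{LWY21} has $d=10{,}000$ MW, efficient shares $(5/7,1/7,1/7)$ and price $120/7\approx17.1$ \$/MW. Table~\ref{tab} evaluates \eqref{eq:old} and \eqref{eq:subsidy} at this point. All rows have the same dispatch and price.

\begin{table}[ht]
\centering
\caption{Equilibrium subsidy in the three-firm example}\label{tab}
\begin{tabular}{lcc}
\toprule
Mechanism & Fraction of $pd$ & Subsidy (\$, rounded)\\
\midrule
Linear supply functions, $\phi=0$ & 91.7\% & 157,000\\
Ring, $\eps=1$ & 35.0\% & 60,000\\
Ring, $\eps=0.1$ & 2.82\% & 4,830\\
Ring, $\eps=0.01$ & 0.276\% & 473\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Impact of a Dominant Firm}

Let $d=10$, $C_1(q)=q$ and $C_2(q)=q^4/2916$, so that $p^*=1$ and $q^*=(1,9)$. In the mechanism of \cite{LWY21}, an interior best response equates marginal cost with the price $10/(b_1+b_2)$. Near the equilibrium the two responses solve
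\[
b_1=10-b_2,\qquad b_2=9\Big(\frac{b_1+b_2}{10}\Big)^{2/3}.
\]
Their slopes at the equilibrium are $-1$ and $3/2$. To first order, each round multiplies an error by $-3/2$, so the equilibrium is unstable. By Theorem~\ref{th:conv}, the same firms converge from every start in the ring mechanism.

\section{Conclusion}

A market with one number per firm can be efficient, leave no firm with a loss, and reach its equilibrium by cyclic best responses for all continuously differentiable, convex, strictly increasing costs. Its subsidy can be any positive fraction $\eps$ of revenue. Among regular mechanisms, a smaller subsidy must be paid for in time: in the setting of Corollary~\ref{cor:opt}, finding the new price takes $\Theta(1/\eps)$ moves.

Our upper and lower bounds match in $\eps$, but not in the number of firms or the accuracy, and the bound for the dispatch carries an extra factor $\log(1/\eps)$. The firms are myopic, as in \cite{LWY21}. Forward-looking bidding, capacity limits and transmission constraints are not covered.

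\end{document}
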